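# The critical goal duration of Q-learning in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## HIGHLIGHTS

- Determines, to within one step at low temperatures, how long goals must be held for Feudal Q-learning to converge in every environment.
- Above this duration, no separation of step-sizes is needed.
- Below it, the updates can oscillate and the coupled Bellman equations are PPAD-hard.

## ABSTRACT

In Feudal Q-learning, a high-level learner issues a goal every $T$ steps and a low-level learner pursues it. Each changes the problem that the other is solving. We ask how large $T$ must be for the pair to converge in every environment, when both use Boltzmann policies at fixed temperatures $\tau_h,\tau_l$. The answer is given by a loop gain $\Lambda_T$, defined through an extremal problem for martingales. If $\Lambda_T<1$, the updates converge almost surely along a single trajectory, whatever the ratio of the step-sizes. If $\Lambda_T\ge1+\varepsilon$ and the temperatures are low, there is an environment whose only equilibrium is unstable, and computing approximate equilibria is PPAD-hard. At low temperatures, at most one value of $T$ remains undecided. For a common discount factor $\gamma$ close to one, the boundary is asymptotically $\tau_h\tau_l=T\gamma^T/\sqrt{\pi(1-\gamma)^3}$.

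## 1. Introduction

Hierarchical Reinforcement Learning (HRL) divides a decision problem among learners that act at different rates. In Feudal RL [1–3], a high-level *manager* sets goals and a low-level *worker* is rewarded for meeting them. Manenti and Iannelli [4] model this as two coupled infinite-horizon Markov Decision Processes (MDPs) and run Q-learning in both. Their worker looks beyond its current goal, so it prefers states in which the manager is likely to set easy goals. This resembles the ratchet effect in economics [5], and it closes a feedback loop between the levels.

The analysis in [4] addresses this loop by separating the step-sizes, and it places no condition on the goal duration $T$. However, the next goal is up to $T$ steps away, so discounting weakens the loop as $T$ grows. We therefore ask: *how long must a goal be held for the hierarchy to converge in every environment?*

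The closest convergence results avoid a conflict between the levels. In MAXQ [6] and in the feudal model of [7,8], the low-level problem does not depend on the high-level policy. In [9], the levels are coupled but share one objective. For the model studied here, [4, Lemma 2] states that the slow dynamics always have a globally stable equilibrium. We explain in Section 3.3 why this needs a further hypothesis, and we supply an essentially optimal one. It is a small-gain condition, a tool that [4] suggests for future work.

Related phenomena are known in other models. Smooth policy updates can ensure convergence [10], and Boltzmann Q-learning with aggregated states can cycle [11]. Stationary equilibria of stochastic games are PPAD-hard [12,13], and performative prediction becomes PPAD-hard at its contraction threshold [14]. These results do not locate the feudal threshold, which requires the exact gain of the loop. Our extremal problem for that gain is a discounted relative of the maximal variation problem of Mertens and Zamir [15]. Treating such problems through sums of signs and the central limit theorem is an idea of De Meyer [16].

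Our contributions are the following:

- We identify the loop gain $\Lambda_T$ and prove almost sure convergence when $\Lambda_T<1$.
- We show that, at low temperatures, the constant $1$ cannot be replaced by any larger constant. This determines the critical duration to within one step.
- We show that the same threshold separates polynomial time from PPAD-hardness.

*Notation.* We write $\|\cdot\|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. The discount factors are $\gamma_h,\gamma_l\in(0,1)$. We set $H_h=1/(1-\gamma_h)$, $H_l=1/(1-\gamma_l)$ and $\bar\gamma=\max\{\gamma_h,\gamma_l\}$.

## 2. Problem formulation

We use the model of [4]. An *environment* consists of states $\mathcal S$, actions $\mathcal A$, goals $\Omega$, dynamics $P$, an extrinsic reward $r(s,a)$ and a low-level reward $r^l(s,\omega,k,a)$. The $T$ steps during which a goal is held form an *epoch*, and the *clock* $k\in\{0,\dots,T-1\}$ is the position in the epoch. The worker's Q-table is $x(s,\omega,k,a)$ and the manager's is $y(s,\omega)$. Tables list a state only at clocks where it can occur.

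**Assumption 1 (Finite sets and normalized rewards).** The sets $\mathcal S,\mathcal A,\Omega$ are finite, and $|r|,|r^l|\le1$.

Other reward bounds can be absorbed into the temperatures.

**Assumption 2 (Boltzmann policies).** For fixed $\tau_h,\tau_l>0$,
$$\pi^h_y(\omega|s)\propto e^{y(s,\omega)/\tau_h},\qquad \pi^l_x(a|s,\omega,k)\propto e^{x(s,\omega,k,a)/\tau_l}.$$

### 2.1. High-level MDP

The manager's Bellman operator is
$$G(x,y)(s,\omega)=\mathbb E\Big[\sum_{k<T}\gamma_h^k\,r(s_k,a_k)+\gamma_h^T\max_{\omega'}y(s_T,\omega')\Big],\tag{1}$$
where $s_0=s$ and the worker follows $\pi^l_x$ with goal $\omega$.

### 2.2. Low-level MDP

Let $s'\sim P(\cdot|s,a)$. If $k<T-1$, the successor of $(s,\omega,k)$ is $s^+=(s',\omega,k+1)$. If $k=T-1$, it is $s^+=(s',\omega',0)$, where the new goal $\omega'\sim\pi^h_y(\cdot|s')$ is drawn at the state that starts the new epoch. The worker's Bellman operator is
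$$F(x,y)(s,\omega,k,a)=\mathbb E\Big[r^l(s,\omega,k,a)+\gamma_l\max_{a'}x(s^+,a')\Big].\tag{2}$$
The map $F(\cdot,y)$ is a $\gamma_l$-contraction, and we denote its fixed point by $\lambda(y)$.

### 2.3. Problem statement

An *equilibrium* is a pair with $x=F(x,y)$ and $y=G(x,y)$. Equivalently, $x=\lambda(y)$ and $y$ is a fixed point of $\Phi(y):=G(\lambda(y),y)$. The slow ODE of [4] is
$$\dot y=g(y):=\Phi(y)-y.\tag{3}$$
Given the discount factors and temperatures, we seek the values of $T$ for which learning reaches an equilibrium in every environment.

## 3. The convergence threshold of Feudal Q-learning

We first specify the updates and introduce the loop gain. We then state the main results.

### 3.1. Feudal Q-learning updates

The algorithm follows one trajectory, and iteration $n$ is one epoch. The actions of that epoch and the next goal are drawn using the tables $(x_n,y_n)$. The $T$ visited entries $e$ of $x$ and the visited entry $e'$ of $y$ are then updated:
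$$x_{n+1}(e)=(1-\alpha_n)x_n(e)+\alpha_n\hat F_n(e),\qquad y_{n+1}(e')=(1-\beta_n)y_n(e')+\beta_n\hat G_n(e').\tag{4}$$
Here $\hat F_n$ and $\hat G_n$ are the observed values of the brackets in (2) and (1), evaluated at $(x_n,y_n)$. All other entries are unchanged.

**Assumption 3 (Step-sizes and exploration).** The step-sizes $\alpha_n,\beta_n\in(0,1]$ are square-summable. The step-sizes applied to each entry have an infinite sum almost surely (a.s.).

### 3.2. The loop gain and its connection to martingales

For a random vector $\xi\in\{\pm1\}^T$ and $n\ge0$, let
$$S_n=\sum_{k=0}^{\min\{n,T-1\}}\gamma_l^{T-k}\big(\xi_k-\mathbb E[\xi_k\mid\xi_0,\dots,\xi_{k-1}]\big).\tag{5}$$
Maximizing over the law of $\xi$, define
$$m_T=\max\sum_{n\ge0}\gamma_h^n\,\mathbb E|S_n|,\qquad \Lambda_T=\frac{m_T}{\tau_h\tau_l(1-\gamma_l)(1-\gamma_h^T)}.\tag{6}$$

To interpret (6), note that a change in $y$ reaches the worker only through future goals. At clock $k$ it therefore shifts the worker's values in proportion to $\gamma_l^{T-k}$, with a sign $\xi_k$ that depends on the action. Up to scale, $S_n$ is the resulting first-order change in the log-likelihood of the trajectory. The extrinsic reward most sensitive to this change is $\operatorname{sgn}S_n$.

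**Lemma 1 (Size of the gain).** *Let $\kappa_T=\sum_{k<T}\gamma_h^k\gamma_l^{T-k}$. Then:*

*a) $\kappa_T+\gamma_l\gamma_h^TH_h\le m_T\le H_h\kappa_T$;*

*b) $m_{T+1}\le(\bar\gamma+H_h/T)\,m_T$;*

*c) if $\gamma_h=\gamma_l=\gamma\to1$ and $T(1-\gamma)\to\infty$, then $m_T\sim T\gamma^T/\sqrt{\pi(1-\gamma)}$.*

Let $\|x\|_{(k)}=\gamma_l^{k-T}\max_{s,\omega,a}|x(s,\omega,k,a)|$ and $\|x\|_*=\max_k\|x\|_{(k)}$.

**Lemma 2 (Sensitivity of each level to the other).** *In every environment:*

*a) $\|\lambda(y)-\lambda(y')\|_*\le H_l\|y-y'\|/\tau_h$;*

*b) if $\|y'\|\le H_h$, then $\|G(x,y)-G(x',y')\|\le\gamma_h^T\|y-y'\|+m_T\|x-x'\|_*/\tau_l$.*

Both lemmas are proved in Appendix A.

### 3.3. Theoretical guarantees

Assumptions 1 and 2 are in force throughout.

**Theorem 1 (Convergence for long goals).** *If $\Lambda_T<1$, every environment has a unique equilibrium $(x^*,y^*)$, and $y^*$ is globally exponentially stable for (3). Under Assumption 3, $(x_n,y_n)\to(x^*,y^*)$ a.s. from any initial tables.*

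**Proof.** See Appendix B. □

**Theorem 2 (Oscillation for short goals).** *For all $\gamma_h,\gamma_l$ and $\varepsilon>0$ there is $\tau_0>0$ such that, whenever*
$$T\ge2,\qquad\tau_h,\tau_l\le\tau_0,\qquad\Lambda_T\ge1+\varepsilon,\tag{7}$$
*some environment with two goals has the following properties.*

*a) Its equilibrium is unique and is unstable for (3), and (3) has a nonconstant periodic orbit.*

*b) There are $\bar c>0$ and a nonempty open set of initial tables from which the iterates (4) have no limit, with probability at least $1-\bar c^{-1}\sum_n\alpha_n^2$. This holds for all nonincreasing step-sizes with $\sum_n\beta_n=\infty$ and $\beta_n\le\bar c\,\alpha_n$.*

**Proof.** See Section 5 and Appendix C. □

**Corollary 1 (Critical goal duration).** *Fix $\gamma_h,\gamma_l$ and let both temperatures be small enough. Let $T^*$ be the least $T\ge2$ with $\Lambda_T<1$. The conclusions of Theorem 1 hold for all $T\ge T^*$, and those of Theorem 2 hold for $2\le T\le T^*-2$.*

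**Proof.** By Lemma 1b, there are $\varepsilon>0$ and $T_1\ge2$, depending only on the discount factors, with $\Lambda_T\ge(1+\varepsilon)\Lambda_{T+1}$ for $T\ge T_1$. At low temperatures, $\Lambda_T\ge1+\varepsilon$ for all $T\le T_1$. Hence $\Lambda_T<1$ for $T\ge T^*$, and $\Lambda_T\ge1+\varepsilon$ for $T\le T^*-2$. □

If $\gamma_h\ne\gamma_l$, Lemma 1a gives
$$T^*=\frac{\log(1/(\tau_h\tau_l))}{\log(1/\bar\gamma)}+O(1).$$
If $\gamma_h=\gamma_l$, the numerator gains the term $\log\log(1/(\tau_h\tau_l))$. The leading term is thus set by the more patient level. Lemma 1c gives the formula in the abstract.

These results also clarify the role of the step-sizes. Theorem 1 needs no timescale separation. Conversely, every nonincreasing two-timescale schedule allowed in [4] falls under Theorem 2b, with probability close to one, once finitely many terms are discarded.

Theorem 2a shows that [4, Lemma 2] does not hold for all Boltzmann policies. The contraction argument there keeps the worker's policy fixed, whereas in (3) that policy depends on $y$ through $\lambda(y)$. The gain $\Lambda_T$ measures the omitted term.

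Finally, apart from boundedness, the proof of Theorem 1 uses only that changing the goal changes $r^l$ by at most $2$. It therefore remains valid when any multiple of $r$ is added to $r^l$, as in the experiments of [4].

## 4. Game-theoretic interpretation

At an equilibrium, each level plays a Boltzmann policy for its optimal Q-function against the other. This is a smoothed form of the Nash equilibrium in [4]. One might hope that another algorithm could find it for shorter goals. The next result rules this out, unless PPAD problems can be solved in polynomial time.

**Definition 1 (Approximate equilibrium).** A pair $(x,y)$ is a $\delta$-equilibrium if $\|x-F(x,y)\|\le\delta$ and $\|y-G(x,y)\|\le\delta$.

**Theorem 3 (Computational threshold).** *Fix $T$ and rational discount factors and temperatures. The input is an environment given by rational tables.*

*a) If $\Lambda_T<1$, a $\delta$-equilibrium can be computed in time polynomial in the input size and $\log(1/\delta)$.*

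*b) If (7) holds, there is a constant $\delta>0$ for which computing a $\delta$-equilibrium is PPAD-hard, even with two goals.*

**Proof.** See Appendix D. □

## 5. A worst-case environment

We now build environments in which both bounds of Lemma 2 are nearly attained around a closed loop.

### 5.1. Templates

A *template* consists of an integer $0\le L<T$ and a law of $\xi$ whose conditional probabilities are rational and lie in $(0,1)$. If $L>0$, the law must be invariant under $\xi\mapsto-\xi$. A template makes each $S_n$ a fixed function of $\xi$. With the convention $\operatorname{sgn}0=\xi_0$, set
$$R(\xi)=\sum_{n=L}^{T+L-1}\gamma_h^n\operatorname{sgn}S_n,\qquad\mu=\sum_{n=L}^{T+L-1}\gamma_h^n\,\mathbb E|S_n|,\qquad\rho=\gamma_l\sum_{n=T-1}^{T+L-1}\gamma_h^n.$$
Since $S_n$ is a martingale, $\mathbb E[RS_{T-1}]=\mu$. For $b\in(0,1)$, also set
$$\theta=\tanh(b/\tau_l),\qquad B=(1-b)(1-\gamma_l^T)H_l,\qquad K=\frac{B\theta\mu}{\tau_h\tau_l}.$$

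**Lemma 3 (Existence of an amplifying template).** *If $\tau_0$ is small enough, then under (7) there are a template and a rational $b$ with $K>1$ and $\theta\mu>\rho$.*

### 5.2. Dynamics and rewards

Take a finite index set, a stochastic matrix $\Pi$ on it, a matrix $M$ with $|M_{ij}|\le\Pi_{ij}$, and $\eta\in(0,b]$. The goals are $\omega=\pm1$.

An epoch starts in a state $(i,\sigma,v)$, where $i$ is an index and $\sigma,v\in\{\pm1\}$. The worker chooses two signs $(c,\xi_0)$ at clock $0$ and one sign $\xi_k$ at each later clock. The state records $(i,\sigma,v)$ and the signs chosen so far.

Formally, $\mathcal A=\{\pm1\}\times\{1,\dots,N_0\}$. The first component is $c$ at clock $0$ and is ignored later. The second determines $\xi_k$, in such a way that a uniform choice reproduces the conditional probabilities of the template.

The rewards at clock $k$ are
$$r=\begin{cases}v,&k<L,\\ \operatorname{sgn}S_k,&k\ge L,\end{cases}\qquad r^l=(1-b)\sigma\omega+\begin{cases}bc\omega,&k=0,\\ \gamma_l\eta\,\xi_{k-1}\xi_k,&k\ge1.\end{cases}\tag{8}$$
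The first term of $r^l$ makes one goal easy and the other hard. The term $bc\omega$ rewards obedience, and the last term is a small cost for switching signs.

The next epoch starts in $(j,\sigma',v')$, where:

- $j$ is drawn from row $i$ of $\Pi$;
- $\sigma'$ is a random sign with mean $c\,\xi_{T-1}M_{ij}/\Pi_{ij}$;
- $v'=\operatorname{sgn}S_{T-1}$ if $L>0$, and $v'$ is an independent fair sign if $L=0$.

### 5.3. The reduced map

Let $\Gamma=\sum_{k<L}\gamma_h^k$, and let $D$ be the affine space of tables of the form
$$y((i,\sigma,v),\omega)=v\Gamma+\bar y_i+\omega u_i.$$

**Lemma 4 (Form of the reduced map).** *The map $\Phi$ takes all its values in $D$. On $D$, with $z_i=B\sum_jM_{ij}\tanh(u_j/\tau_h)$, it acts by*
$$u_i\mapsto f(z_i),\qquad\bar y_i\mapsto f_0(z_i)+\gamma_h^T\sum_j\Pi_{ij}(\bar y_j+|u_j|).\tag{9}$$
*The functions $f,f_0$ do not depend on $\Pi$ or $M$, and they are Lipschitz uniformly in $\eta$. Moreover, $f$ is odd and*
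$$f'(z)=\theta\mu/\tau_l+O(\eta)\quad(|z|<\eta),\qquad|f'(z)|\le\rho/\tau_l\quad(|z|>\eta).\tag{10}$$

Lemmas 3 and 4 are proved in Appendix C. Each index thus acts as a saturating amplifier with gain close to $K>1$, and $M$ connects the amplifiers. A rotation gives Theorem 2, and a circuit gives Theorem 3b.

## 6. Conclusions and outlook

At low temperatures, one gain decides both whether Feudal Q-learning converges in every environment and whether its equilibria can be computed efficiently. This gain decays geometrically in the goal duration, so a duration logarithmic in the inverse temperatures is necessary and sufficient.

The threshold is a worst-case one. Our environments have size exponential in $T$, and the oscillations we exhibit have small amplitude. We have not settled the window $1\le\Lambda_T<1+\varepsilon$ or treated temperatures that vary during learning. It also remains to find the critical durations of deeper hierarchies.

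## Appendix A. Properties of the loop gain

*Proof of Lemma 1.* a) A centered sign has mean absolute value at most $1$. Hence $\mathbb E|S_n|\le\sum_{k\le\min\{n,T-1\}}\gamma_l^{T-k}$, which gives the upper bound. For independent fair signs, Jensen's inequality gives $\mathbb E|S_n|\ge\gamma_l^{T-\min\{n,T-1\}}$, which gives the lower bound.

b) Consider a law on $T+1$ signs. Removing the first increment and conditioning on $\xi_0$ gives $m_{T+1}\le\gamma_hm_T+H_h\gamma_l^{T}$. Removing the last increment gives $m_{T+1}\le\gamma_lm_T+H_h\gamma_h^T$. Use the first bound if $\gamma_h\ge\gamma_l$ and the second otherwise, together with $m_T\ge\kappa_T\ge T\min\{\gamma_h,\gamma_l\}^T$.

c) Put $H=1/(1-\gamma)$, fix $n<T$, and let $w_k=\gamma^{n-k}$. Then $\gamma^{n-T}S_n$ is a sum of martingale differences bounded by $2w_k$, with conditional variances at most $w_k^2$. Also $\sum_kw_k^3\le H$.

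We use Lindeberg's method. The convex function $(z^2+H^{2/3})^{1/2}$ is within $H^{1/3}$ of $|z|$ and has third derivative $O(H^{-2/3})$. In its argument, replace the differences by independent Gaussians of variance $w_k^2$, starting from the last. At each replacement, the first-order Taylor terms have mean zero and the remainder is $O(w_k^3H^{-2/3})$. By convexity, the second-order term cannot decrease, and it is unchanged for fair signs. Thus
$$\gamma^{n-T}\,\mathbb E|S_n|\le\Big(\frac2\pi\sum_{k\le n}w_k^2\Big)^{1/2}+O(H^{1/3}),$$
with equality for independent fair signs.

The sum of squares is at most $1/(1-\gamma^2)\sim H/2$, and it is asymptotic to $H/2$ for all but $o(T)$ values of $n<T$. The terms $n\ge T$ contribute $O(\gamma^TH^{3/2})=o(T\gamma^T\sqrt H)$. □

*Proof of Lemma 2.* a) Let $x'=\lambda(y')$ and $U(s,\omega)=\max_ax'(s,\omega,0,a)$. For different goals, $U(s,\omega)$ is the value of $T$-step problems with the same dynamics and terminal value, and with stage rewards that differ by at most $2$. So the range of $U(s,\cdot)$ is at most $2(1-\gamma_l^T)H_l$.

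The derivative of $\sum_\omega\pi^h_y(\omega|s)U(s,\omega)$ with respect to $y$, in a direction $\Delta$, is $\operatorname{Cov}(\Delta,U)/\tau_h$. Its modulus is at most $\|\Delta\|(1-\gamma_l^T)H_l/\tau_h$. Consequently, for all $x,y$,
$$\begin{aligned}\|F(x,y)-x'\|_{(k)}&\le\|x-x'\|_{(k+1)}\qquad(k<T-1),\\ \|F(x,y)-x'\|_{(T-1)}&\le\gamma_l^T\|x-x'\|_{(0)}+(1-\gamma_l^T)H_l\|y-y'\|/\tau_h.\end{aligned}\tag{A.1}$$
Taking $x=\lambda(y)$ and chaining these inequalities proves a).

b) We first show that $\sum_n\gamma_h^n\mathbb E|S_n|\le m_T$ also holds for $[-1,1]$-valued $\xi_k$ adapted to any filtration and centered with respect to it. Define $\varphi_T(z)=\gamma_h^TH_h|z|$ and
$$\varphi_k(z)=\max\mathbb E\big[\gamma_h^k|z+X|+\varphi_{k+1}(z+X)\big],\qquad X=\gamma_l^{T-k}(\zeta-\mathbb E\zeta),$$
where the maximum is over random signs $\zeta$. Dynamic programming gives $\varphi_0(0)=m_T$. By induction, each $\varphi_k$ is convex. Replacing a $[-1,1]$-valued variable by a sign with the same mean cannot decrease the expectation of a convex function. Backward induction therefore proves the claim.

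Replacing $y$ by $y'$ changes $G$ by at most $\gamma_h^T\|y-y'\|$. Now move along the segment from $x'$ to $x$, and write
$$(x-x')(s_k,\omega,k,a_k)=\|x-x'\|_*\,\gamma_l^{T-k}\xi_k,\qquad|\xi_k|\le1.$$
Center $\xi_k$ given the history up to $s_k$. The derivative of the log-likelihood of the trajectory up to $a_n$ is then $\|x-x'\|_*S_n/\tau_l$. By the likelihood-ratio formula [17], the derivative of each entry of $G(\cdot,y')$ has modulus at most
$$\frac{\|x-x'\|_*}{\tau_l}\Big(\sum_{n<T}\gamma_h^n\,\mathbb E|S_n|+\gamma_h^TH_h\,\mathbb E|S_{T-1}|\Big)\le\frac{m_T\|x-x'\|_*}{\tau_l}.\qquad\square$$

## Appendix B. Proof of Theorem 1

By Lemma 2, whenever $\|y'\|\le H_h$,
$$\|\Phi(y)-\Phi(y')\|\le\big(\gamma_h^T+(1-\gamma_h^T)\Lambda_T\big)\|y-y'\|.\tag{B.1}$$
The ball $\|y\|\le H_h$ is invariant under $\Phi$, so it contains a fixed point $y^*$. Taking $y'=y^*$ in (B.1) gives uniqueness. With variation of constants and Grönwall's inequality, it also gives global exponential stability. Let $x^*=\lambda(y^*)$.

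For the iterates, we follow the maximum-norm approach to asynchronous stochastic approximation [18]. By induction, $\|x_n\|\le\max\{\|x_0\|,H_l\}$ and $\|y_n\|\le\max\{\|y_0\|,H_h\}$. Each entry $q_n$ of either table satisfies
$$q_{n+1}=(1-a_n)q_n+a_nt_n+\epsilon_n.$$
Here $a_n$ is the step-size applied to the entry, possibly zero, and $t_n$ is the matching entry of $F(x_n,y_n)$ or $G(x_n,y_n)$. The $\epsilon_n$ are martingale differences of size $O(\alpha_n+\beta_n)$, so their series converges a.s.

Adding the tail $\sum_{j\ge n}\epsilon_j$ to $q_n$ gives a noiseless averaging recursion with targets $t_n+o(1)$. Since $\sum_na_n=\infty$, a.s.
$$\limsup_n|q_n-q|\le\limsup_n|t_n-q|\quad\text{for every }q\in\mathbb R.\tag{B.2}$$

Let $e_k=\limsup_n\|x_n-x^*\|_{(k)}$ and $e=\limsup_n\|y_n-y^*\|$. By (A.1) and (B.2),
$$e_0\le\dots\le e_{T-1}\le\gamma_l^Te_0+(1-\gamma_l^T)H_le/\tau_h,$$
so $e_k\le H_le/\tau_h$ for all $k$. Lemma 2b and (B.2) then give $e\le\gamma_h^Te+m_TH_le/(\tau_h\tau_l)$, that is, $e\le\Lambda_Te$. Hence $e=0$, and all $e_k$ vanish. □

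## Appendix C. Proof of Theorem 2

### C.1. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* We first find templates with $\mu/m_T\to1$ as $T\to\infty$. The objective in (6) is continuous in the conditional probabilities. We may therefore start from a law that is arbitrarily close to optimal and has rational conditional probabilities in $(0,1)$.

If $\gamma_h\le\gamma_l$, take $L=0$. The terms omitted from $\mu$ sum to at most $H_hH_l\gamma_h^T$, whereas $m_T\ge T\gamma_h^T$.

If $\gamma_h>\gamma_l$, take $L=\lfloor T/2\rfloor$. To make the law symmetric, condition $(\xi_1,\dots,\xi_{T-1})$ on the value of $\xi_0$ that maximizes $\sum_n\gamma_h^n\mathbb E[|S_n-S_0|\mid\xi_0]$. Then multiply this vector by an independent fair sign, which becomes the new $\xi_0$. This loses at most $2H_h\gamma_l^T$. The terms omitted from $\mu$ sum to at most
$$H_l\sum_{n<L}\gamma_h^n\gamma_l^{T-n}+H_lH_h\gamma_h^{T+L}.$$
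Both losses are $o(\gamma_h^T)$, whereas $m_T\ge\gamma_l\gamma_h^{T-1}$.

Next, Lemma 1a gives
$$m_T\ge\gamma_l\gamma_h^{T-1}H_h+\gamma_l^2\gamma_h^{T-2}\ge(1+\gamma_l/H_h)\rho.$$
Moreover, $K=\Lambda_T(1-b)(1-\gamma_l^T)(1-\gamma_h^T)\theta\mu/m_T$. Choose $b$ small, $T_0$ large, and then $\tau_0$ small enough that $\theta$ is close to $1$. Both required inequalities follow for all $T\ge T_0$.

For $2\le T<T_0$, use independent fair signs and $L=0$. Then $\mu\ge\kappa_T\ge(1+\gamma_l)\rho$, and both inequalities hold after decreasing $\tau_0$. □

*Proof of Lemma 4.* Within an epoch, $(\sigma,v)$ affects $r^l$ only through a term that is independent of the actions, and it does not affect the next starting state. The worker's policy under $\lambda(y)$ is therefore independent of $(\sigma,v)$. So is $\Phi(y)((i,\sigma,v),\omega)-v\Gamma$, which shows that $\Phi(y)\in D$.

Let $y\in D$, and let $W$ be the worker's value at the start of an epoch, before the goal is drawn. We claim that
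$$W(j,\sigma,v)=\bar w_j+\sigma B\tanh(u_j/\tau_h)\tag{C.1}$$
for some numbers $\bar w_j$. The $T$-step Bellman map for $W$ is a contraction, so it suffices to show that it preserves this form.

Given (C.1), an epoch with index $i$ has expected terminal value $\text{const}+zc\xi_{T-1}$, where $z=z_i$. Let $[z]$ be the projection of $z$ onto $[-\eta,\eta]$. Up to terms independent of the chosen signs, backward induction gives the Q-values
$$\begin{cases}\gamma_l\eta\,\xi_{T-2}\xi_{T-1}+\gamma_lz\,c\xi_{T-1},&k=T-1,\\ \gamma_l\eta\,\xi_{k-1}\xi_k+\gamma_l^{T-k}[z]\,c\xi_k,&0<k<T-1,\\ bc\omega+\gamma_l^T[z]\,c\xi_0,&k=0.\end{cases}\tag{C.2}$$
Indeed, the first line has maximum $\gamma_l(\max\{\eta,|z|\}+[z]c\xi_{T-2})$. The second is maximized by $\xi_k=\xi_{k-1}$. The third has maximum $b+\gamma_l^T|[z]|$. The value at clock $0$ is thus $B\sigma\omega$ plus a term depending only on $i$. Since $\mathbb E\omega=\tanh(u_i/\tau_h)$, the form (C.1) is preserved.

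Let $E_\omega(z)$ be the mean of $R$ under the Boltzmann policy for (C.2). Substituting $c\mapsto-c$ shows that $E_{-1}(z)=E_1(-z)$. The sum $R$ accounts for the rewards at clocks $k\ge L$ and for the continuation term $\gamma_h^Tv'\Gamma$. Hence (9) holds with $f$ and $f_0$ the odd and even parts of $E_1$.

For $|z|>\eta$, only the last choice varies with $z$. The derivative of its log-probability has mean absolute value at most $\gamma_l/\tau_l$. The terms of $R$ that depend on this choice have total weight at most $\rho/\gamma_l$. Thus $|E_1'(z)|\le\rho/\tau_l$.

For $|z|<\eta$, we have $[z]=z$, so $E_1$ agrees with a smooth function of $(z,\eta)$. At $(0,0)$, the vector $\xi$ has the template law, and $c$ is independent of it with mean $\theta$. The $z$-derivative of the log-likelihood there is
$$\big[\gamma_l^T(c\xi_0-\theta\,\mathbb E\xi_0)+c(S_{T-1}-S_0)\big]/\tau_l.$$
Its conditional mean given $\xi$ is $\theta S_{T-1}/\tau_l$. Hence $E_1'(z)=\theta\mu/\tau_l+O(\eta)$. This proves (10) and the Lipschitz bounds. □

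### C.2. Choice of parameters

Fix the template and $b$ from Lemma 3. Choose rational $t\in(0,1)$ and $d>0$ such that
$$(1+t)^2<\min\{K,\ \theta\mu/\rho\},\qquad1<dK<\frac{1+t}{1+t^2}.$$
Then $d(1+t)<1$, and $q:=dK\rho/(\theta\mu)$ satisfies $q(1+t)<1$. Define the odd function $\psi(z)=dB\tanh(f(z)/\tau_h)$. By (10), for small $\eta$,
$$1<\psi'(z)<\frac{1+t}{1+t^2}\quad(|z|<\eta),\qquad|\psi'(z)|\le q\quad(|z|>\eta).\tag{C.3}$$
For Theorem 2, take two indices and
$$M=d\begin{pmatrix}1&-t\\t&1\end{pmatrix},\qquad\Pi=\frac1{1+t}\begin{pmatrix}1&t\\t&1\end{pmatrix}.$$
Below, the constants $c_i$ and those in $O(\cdot)$ do not depend on $\eta$ or on the step-sizes. We take $\eta$ sufficiently small.

### C.3. The slow ODE

By (9), an equilibrium satisfies $z_1=\psi(z_1)-t\psi(z_2)$ and $z_2=t\psi(z_1)+\psi(z_2)$. Equivalently,
$$\psi(z_1)=\frac{z_1+tz_2}{1+t^2},\qquad\psi(z_2)=\frac{z_2-tz_1}{1+t^2}.$$
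These equations are invariant under $(z_1,z_2)\mapsto(-z_2,z_1)$, so a nonzero solution may be taken with $z_1>0$ and $z_2\ge0$. If $z_2\ge z_1$, then $\psi(z_1)\ge\frac{1+t}{1+t^2}z_1$. If $z_2<z_1$, then $\psi(z_1)-\psi(z_2)\ge\frac{1+t}{1+t^2}(z_1-z_2)$. Both contradict (C.3). The unique equilibrium therefore has $u=0$ and $\bar y_i=\bar y^*:=f_0(0)/(1-\gamma_h^T)$.

On $D$, the ODE gives the planar system $\dot u_i=f(z_i)-u_i$. Let $c_1=\tau_h/(2B)$, so that $|u|_2\le c_1\eta$ implies $|z_i|<\eta$. By (10),
$$\begin{aligned}u\cdot\dot u&=(dK-1+O(\eta))|u|_2^2&&\text{if }|u|_2\le c_1\eta,\\ u\cdot\dot u&\le-(1-q(1+t))|u|_2^2+O(\eta)|u|_2&&\text{for all }u.\end{aligned}\tag{C.4}$$
The first line proves instability. For large $c_2$, the annulus $c_1\eta\le|u|_2\le c_2\eta$ is forward invariant and contains no rest point. By the Poincaré–Bendixson theorem, it contains a periodic orbit. Along this orbit, $\bar y$ solves a stable linear equation with periodic forcing, which has a solution of the same period. This proves a).

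### C.4. The stochastic iterates

*Step 1: a trapping region.* Write $y=y_D+y_\perp$, where $y_D$ is the orthogonal projection onto $D$ and has coordinates $(\bar y,u)$. Let
$$\mathcal K=\{y:\ |y_\perp|_2\le c_0\eta,\quad c_1\eta\le|u|_2\le c_2\eta,\quad|\bar y_i-\bar y^*|\le c_3\eta\ \ (i=1,2)\}.$$
We have $g(y)=g(y_D)+[\Phi(y)-\Phi(y_D)]-y_\perp$. The bracket is parallel to $D$ and has size $O(|y_\perp|_2)$. By (9), the $\bar y$-component of $g$ on $\mathcal K$ is $(\gamma_h^T\Pi-I)(\bar y-\bar y^*\mathbf 1)+O(\eta)$, with a constant independent of $c_3$.

Choose $c_0$ small and $c_3$ large. By these observations and (C.4), $g$ has inward normal component at least $c_4\eta$ on every face of $\mathcal K$, for some $c_4>0$. Also $g=O(\eta)$ on $\mathcal K$.

The open set in b) consists of the tables with $y_0\in\operatorname{int}\mathcal K$ and $\|x_0-\lambda(y_0)\|<\eta^2$. We will take $\bar c\le\eta^2$ sufficiently small. We may assume $\sum_n\alpha_n^2<\bar c$, since otherwise there is nothing to prove.

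*Step 2: averaging.* We use the Poisson equation method [19]. Let $Q_n=(x_n,y_n)$, which is bounded as in Appendix B. Let $Z_n$ be the state–goal pair that starts epoch $n$. It takes $16$ values. Its transition matrix $\mathsf P_Q$ has entries bounded away from zero and is Lipschitz in $Q$.

Fix a table entry $e$. Let $J(Q,Z)$ be the conditional mean of its increment divided by the step-size. The stationary mean $\bar J(Q)$ equals $\nu_e(Q)$ times the Bellman error of $e$. Here $\nu_e(Q)\ge\nu_{\min}>0$ is the stationary probability that an epoch updates $e$.

The equation $\hat J-\mathsf P_Q\hat J=J-\bar J$ has a bounded solution that is Lipschitz in $Q$. It gives
$$\begin{aligned}J(Q_n,Z_n)-\bar J(Q_n)={}&\big[\hat J(Q_n,Z_{n+1})-(\mathsf P_{Q_n}\hat J)(Q_n,Z_n)\big]\\&+\big[\hat J(Q_n,Z_n)-\hat J(Q_{n+1},Z_{n+1})\big]+O(\alpha_n).\end{aligned}$$
Let $\mathcal E_n$ be the accumulated difference between the actual increments and the step-sizes times $\bar J$. Summing by parts with nonincreasing step-sizes shows that $\mathcal E_n$ is a martingale with increments $O(\alpha_n)$, plus a term $O(\alpha_0+\sum_j\alpha_j^2)$. For small $\bar c$, Doob's inequality gives
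$$\mathbb P\big(\sup_n\|\mathcal E_n\|>\eta^2\big)\le\bar c^{-1}\sum_n\alpha_n^2.$$

We work on the complementary event. The tables $(\tilde x_n,\tilde y_n)=Q_n-\mathcal E_n$ then satisfy, with entrywise products,
$$\begin{aligned}\tilde x_{n+1}&=\tilde x_n+\alpha_n\big[\nu(Q_n)(F(\tilde x_n,\tilde y_n)-\tilde x_n)+O(\eta^2)\big],\\ \tilde y_{n+1}&=\tilde y_n+\beta_n\big[\nu(Q_n)(G(\tilde x_n,\tilde y_n)-\tilde y_n)+O(\eta^2)\big].\end{aligned}$$

*Step 3: the worker tracks $\lambda$.* Since $F(\cdot,y)$ is a contraction and $\lambda$ is Lipschitz, $\Delta_n=\|\tilde x_n-\lambda(\tilde y_n)\|$ satisfies
$$\Delta_{n+1}\le(1-\nu_{\min}(1-\gamma_l)\alpha_n)\Delta_n+O(\eta^2\alpha_n+\beta_n).$$
As $\Delta_0<\eta^2$ and $\beta_n\le\eta^2\alpha_n$, we obtain $\Delta_n=O(\eta^2)$ for all $n$.

*Step 4: the manager stays trapped.* While $\tilde y_n\in\mathcal K$, both policies are within $O(\eta)$ of those at $u=0$ and $\eta=0$. Under the latter policies, $\omega$ is a fair sign and $\xi$ has the template law. Then $c$ is fair and independent of $(i,\xi)$, so $\sigma'$ is fair and independent of $(j,v')$. The sign $v'$ is fair and independent of $j$, and $\Pi$ is doubly stochastic. The stationary law of $Z$ under these policies is therefore uniform.

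It follows that $\nu_e(Q_n)=1/16+O(\eta)$ for the manager's entries, and
$$\tilde y_{n+1}=\tilde y_n+\frac{\beta_n}{16}\big[g(\tilde y_n)+O(\eta^2)\big].$$
For small $\eta$, the error is below half the margin $c_4\eta$. Fix such an $\eta$. A face of $\mathcal K$ can only be crossed from within distance $O(\beta_n)$. There the step moves inward to first order, and the second-order term is negligible when $\bar c$ is small. Hence $\tilde y_n\in\mathcal K$ for all $n$.

*Step 5: there is no limit.* Given the history at the start of epoch $n$, each entry is updated in epoch $n+1$ with probability bounded below. The conditional Borel–Cantelli lemma, applied along alternate epochs, gives Assumption 3. By (B.2), any limit of $Q_n$ is then a.s. an equilibrium, so it has $u=0$. This is impossible, because $y_n$ stays within $\eta^2$ of $\mathcal K$. □

## Appendix D. Proof of Theorem 3

For a), start from $y=0$ and iterate $\Phi$, evaluating $\lambda$ by value iteration. By (B.1), $O(\log(1/\delta))$ iterations suffice, each carried out to an accuracy proportional to $\delta$.

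For b), we reduce from PURE-CIRCUIT, which is PPAD-complete [20, Theorem 2.1]. An instance is a set of nodes, each the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ that satisfy all gates, where $0$ and $1$ are called *pure*:

- A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and it must be $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must be pure. If the input is pure, both outputs must equal it.

*Step 1: the equilibrium equations.* Keep the template, $b$ and $d$ of Appendix C.2, and fix a rational $\eta$ satisfying (C.3). Let $M=dN$, where each row of $N$ has absolute sum at most $1$. Take any rational stochastic matrix $\Pi$ with $\Pi_{ij}\ge|M_{ij}|$.

At one special index $0$, replace $\sigma\omega$ in (8) by $\sigma$. The proof of Lemma 4 is unchanged, except that $\tanh(u_0/\tau_h)$ becomes $1$. Set $w_0=dB$, and $w_j=dB\tanh(u_j/\tau_h)$ for $j\ne0$.

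A $\delta$-equilibrium has $\|x-\lambda(y)\|\le H_l\delta$ and $\|y\|\le H_h+O(\delta)$. By Lemmas 2 and 4, $y$ is within $O(\delta)$ of a table in $D$ that $\Phi$ moves by $O(\delta)$. For this table,
$$w_i=\psi\Big(\sum_jN_{ij}w_j\Big)+O(\delta)\qquad(i\ne0).\tag{D.1}$$
The constants do not depend on the number of indices.

*Step 2: amplification.* By (C.3), $\psi$ has exactly one positive fixed point $w^*$, and $\eta<w^*<dB$. For $z\ge\eta$, we have $|\psi(z)-w^*|\le q|z-w^*|$. For $0<z<\eta$, we have $z<\psi(z)\le w^*+q(w^*-\eta)$. Thus $\psi$ moves every positive $z\ne w^*$ strictly closer to $w^*$.

By compactness and oddness, some iterate $\Psi=\psi^{\circ p}$ satisfies
$$|\Psi(z)|\le2w^*\quad(|z|\le dB),\qquad|\Psi(z)-w^*\operatorname{sgn}z|\le\frac{w^*}{20}\quad\Big(\frac{w^*}{20}\le|z|\le2w^*\Big).$$
By (D.1), a chain of $p$ indices computes $\Psi$ with error at most $w^*/100$, provided $\delta$ is a small enough constant.

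*Step 3: the gates.* Represent each circuit node by the last index of such a chain, so that its value satisfies $|w|\le2.1w^*$. Decode it as $1$ if $w\ge0.9w^*$, as $0$ if $w\le-0.9w^*$, and as $\bot$ otherwise. Index $0$ supplies the constant terms below, and all absolute row sums are at most $1$.

For a NOR gate with input values $w,w'$, feed the output chain with
$$z=-(w+w'+1.5w^*)/4.$$
Then $|z|<2w^*$. If both inputs decode to $0$, then $z\ge0.075w^*$, so the output is $1$. If either decodes to $1$, then $z\le-0.075w^*$, so the output is $0$.

For a PURIFY gate with input value $w$, feed the two output chains with
$$z_\pm=w/2\pm w^*/4.$$
Then $|z_\pm|<2w^*$, and at least one of them has modulus at least $w^*/4$. If the input is pure, both have the sign of $w$ and modulus at least $w^*/5$. The gate is therefore satisfied.

The margins allow a fixed rational approximation of $w^*$ and decoding at finite precision. The environment has constantly many states per gate, and every $\delta$-equilibrium yields a solution of the circuit. □
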